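# Minimax Regret of the Private Feature-based Newsvendor at Every Confidence and Service Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inventory policies are often learned from confidential records, and their users need guarantees that hold with high confidence. We determine, up to constant factors, the regret of learning a linear newsvendor policy under $\mu$-Gaussian differential privacy. With $n$ records, $p$ features, service level $\tau$ and curvature $f_l$, the optimal regret at confidence $1-e^{-z}$ has order
$$\frac1{f_l}\Big\{\tau(1-\tau)\frac{p+z}{n}+\frac{p^2+z}{(\mu n)^2}\Big\},$$
whenever this is below the trivial bound. This removes every multiplicative logarithm from the bound of Zhao, Zhou and Wang (2024), and it needs only $q>2$ feature moments and no smoothness of the demand density. The privacy term improves on the $p(p+z)$ produced by Gaussian gradient noise. One estimator attains the bound for all $z$ simultaneously, without the feature covariance or a warm start. A second estimator attains the optimal expected regret in linear time, and the optimal regret at confidence $1-n^{-2}$ in polynomial time. We prove a matching lower bound.

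**Keywords:** newsvendor; Gaussian differential privacy; quantile regression; minimax regret.

## 1. Introduction

A hospital that schedules nurses, or a retailer that stocks a warehouse, commits to a quantity before demand is seen. Features improve this decision (Ban and Rudin 2019), but they often describe individual patients or customers. A curator who releases a fitted policy must therefore limit what it reveals about any one record. The manager who uses the policy needs to know how much this protection can cost.

Zhao, Zhou and Wang (2024), hereafter ZZW, studied this question under $\mu$-Gaussian differential privacy (GDP). Their Theorems 2 and 3 show that noisy gradient descent on a smoothed loss has squared estimation error and regret of order
$$\log n\,\Big\{\frac pn+\Big(\frac{p+\log n}{\mu n}\Big)^2\Big\},\tag{1}$$
both in expectation and with probability $1-O(n^{-2})$. These theorems assume sub-Gaussian features with a known second-moment matrix $\Sigma$, a Lipschitz demand density, and a starting point near the optimum. We replace (1) by the minimax rate, under weaker assumptions.

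### 1.1. Contributions

**1.1.1. A privacy mechanism suited to high confidence.** At failure probability $e^{-z}$, Gaussian gradient noise contributes $p(p+z)/(\mu n)^2$ to the regret. The ordinary exponential mechanism contributes $(p+z)^2/(\mu n)^2$. We damp the tail of the exponential mechanism beyond a data-dependent threshold, prove that the result is GDP, and obtain $(p^2+z)/(\mu n)^2$. At $z=p^2$ this is smaller than both by a factor of order at least $p$.

**1.1.2. Two algorithms without smoothing.** Algorithm 1 needs only $\tau$, $\mu$ and a bounded convex set containing the optimal coefficient. The size of this set enters the sample size requirement logarithmically and does not enter the rate. Algorithm 2 makes one pass over the data. The table compares the results at confidence $1-n^{-2}$, for fixed $\tau$ and $f_l$. Running times exclude the standardization of the features.

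| Method | Regret | Needs $\Sigma$ and a warm start | Time |
|---|---|---|---|
| ZZW | $\frac{p\log n}{n}+\frac{(p+\log n)^2\log n}{(\mu n)^2}$ | yes | $O(np\log n)$ |
| Algorithm 2, Rule G | $\frac{p+\log n}{n}+\frac{p(p+\log n)}{(\mu n)^2}$ | yes | $O(np)$ |
| Algorithm 2, as in Corollary 2 | $\frac{p+\log n}{n}+\frac{p^2+\log n}{(\mu n)^2}$ | yes | polynomial |
| Algorithm 1 | $\frac{p+\log n}{n}+\frac{p^2+\log n}{(\mu n)^2}$ | no | not known to be polynomial |

Proposition 4 supplies both inputs of Algorithm 2 privately, at the price of a larger minimum sample size.

**1.1.3. Matching finite-sample bounds.** The lower bound agrees with the upper bound jointly in $(n,p,\mu,z,\tau,f_l)$. Its hard instances satisfy the assumptions of ZZW, so the rate is also optimal in their model.

### 1.2. Notation and Organization

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_A=(u^\top Au)^{1/2}$, and $[t]_a$ for the projection of $t$ onto $[-a,a]$. The standard normal distribution function is $\Phi$. Positive constants $C,c,C_0,L$ depend only on the parameters $(q,m,\kappa)$ of Section 3.2.

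Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the algorithms and proves privacy. Section 5 states the accuracy results, which are proved in the appendices. Section 6 concludes.

## 2. Related Review

*Private newsvendor and quantile regression.* ZZW is the closest work, and we use its model. Chen and Chua (2023) obtain excess risk of order $n^{-1/2}$ plus a privacy term for the quantile loss. Shen et al. (2025) treat high-dimensional distributed quantile regression. Chang et al. (2026) analyze noisy clipped gradient descent for Huber regression, including under GDP.

*Private optimization and least squares.* Feldman et al. (2020) obtain optimal expected rates for strongly convex losses through localization. Asi et al. (2021) give high-probability bounds under growth conditions; in these bounds $z$ multiplies the dimension, and further logarithms appear. Algorithm 2 follows both papers in using disjoint batches and shrinking radii. For linear regression, nearly optimal or optimal results with unknown covariance are available under pure or approximate privacy (Liu et al. 2022, Brown et al. 2024, Anderson et al. 2025). These do not cover the conditional quantile model or identify the GDP tail. The dimension part of our lower bound adapts the score attack of Cai et al. (2023).

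*Depth and the exponential mechanism.* Our score is a variant of regression depth (Rousseeuw and Hubert 1999), whose low sensitivity was exploited by Cumings-Menon (2022). Our sampler modifies the mechanism of McSherry and Talwar (2007). Brown et al. (2021) and Liu et al. (2022) cut off the tail of that mechanism and obtain approximate privacy. We use a smooth cutoff in order to obtain GDP. Our rates also transfer to zero-concentrated privacy through the conversions of Chen et al. (2026).

## 3. Problem Formulation

### 3.1. Feature-based Newsvendor Problem

Let $b$ and $h$ be the unit shortage and holding costs, and put $\tau=b/(b+h)$ and $v=\tau(1-\tau)$. We observe $n$ independent copies of $(d,x)$, where $x\in\mathbb R^p$ has first coordinate $1$, the matrix $\Sigma=\mathbb E xx^\top$ is positive definite, and
$$d=x^\top\beta^*+\varepsilon,\qquad P(\varepsilon\le0\mid x)=\tau .$$
With $\rho_\tau(t)=t(\tau-\mathbb 1\{t<0\})$, the regret of ordering $x^\top\beta$, in units of $b+h$, is
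$$\mathrm{Reg}(\beta)=\mathbb E\{\rho_\tau(d-x^\top\beta)-\rho_\tau(\varepsilon)\}.$$
We also write
$$\psi(\beta)=\mathbb 1\{d\le x^\top\beta\}-\tau,\qquad G_x(s)=P(\varepsilon\le s\mid x)-\tau ,$$
and $\psi_i(\beta)$ for the value of $\psi(\beta)$ at the $i$th record.

### 3.2. Assumptions

**Condition 1 (Features).** For some $q>2$ and $m\ge1$, we have $\mathbb E|x^\top u|^q\le m\|u\|_\Sigma^q$ for all $u$.

**Condition 2 (Demand).** Given $x$, the noise $\varepsilon$ has a density bounded by $f_u$. Moreover, for some $f_l>0$, $\mathrm{Reg}(\beta^*+\delta)\ge\frac12f_l\|\delta\|_\Sigma^2$ whenever $\|\delta\|_\Sigma\le1$.

We put $\kappa=f_u/f_l\ge1$. The sub-Gaussian condition of ZZW implies Condition 1. Their Condition 3 bounds the second derivative of $\mathrm{Reg}$ from below along rays from $\beta^*$, so it implies Condition 2 with the same $f_l$ and $f_u$.

We take $0<\mu\le1$ throughout. For larger $\mu$ one may run the algorithms with $\mu=1$, since by Lemma 1(c) the statistical error then already dominates. The target error is
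$$r(z)=\frac1{f_l}\Big\{\sqrt{\frac{v(p+z)}n}+\frac{p+\sqrt z}{\mu n}\Big\},\qquad z\ge0 .$$

## 4. Privacy-Preserving Algorithms for the Feature-based Newsvendor Problem

### 4.1. Preliminaries on Gaussian Differential Privacy

Two datasets are neighbors if they differ in one record. A mechanism $\mathcal M$ is $\mu$-GDP if, for all neighbors $\mathcal D,\mathcal D'$ and all measurable $\phi$ with values in $[0,1]$,
$$\mathbb E\phi(\mathcal M(\mathcal D'))\le\Phi\big(\Phi^{-1}(\mathbb E\phi(\mathcal M(\mathcal D)))+\mu\big).\tag{2}$$
By iteration, (2) holds with $k\mu$ for datasets that differ in $k$ records.

We use the following facts from Dong et al. (2022).

- Adding $N(0,\Delta^2\mu^{-2}I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\mu$-GDP.
- Post-processing preserves GDP, and the values of $\mu^2$ add under adaptive composition.
- The output laws on two neighbors are the images of $N(0,1)$ and $N(\mu,1)$ under one Markov kernel. Their $\chi^2$-divergence is therefore at most $e^{\mu^2}-1$.

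### 4.2. Proposed Differentially Private Algorithms

Let $\nu$ be a finite nonzero measure and $s$ a bounded score function. Put
$$\eta=\frac\mu{50},\qquad \Lambda=\log\frac{\int e^{-\eta s}\,d\nu}{\int e^{-2\eta s}\,d\nu},\qquad y=(\eta s-\Lambda-\log2)_+ .$$
Let $\mathsf{Sel}(s,\nu)$ be the probability law with $\nu$-density proportional to $\exp(-2\eta s-y^2)$. The threshold $\Lambda$ is stable under changes of one record. Because it is defined by a ratio, it does not pay for the total volume of the parameter set.

**Algorithm 1 (Damped depth sampling).** The input is a compact convex set $K\subset\mathbb R^p$ with nonempty interior, chosen without the data.

1. Define $S(\beta)=\sup_{u\in\mathbb R^p}\big|\sum_{i=1}^n\psi_i(\beta)\mathbb 1\{x_i^\top u>0\}\big|$.
2. Output $\hat\beta\sim\mathsf{Sel}(S,\nu)$, where $\nu$ is Lebesgue measure on $K$.

Thus $S(\beta)$ is the largest gap, over halfspaces of features, between the observed and the targeted number of stockouts.

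The second algorithm uses the constants
$$\gamma=\frac1{20\kappa},\quad \omega=\sqrt{1-\gamma^2},\quad C_\omega=\frac2{1-\sqrt\omega},\quad \zeta=\frac{\gamma^3}4,$$
and the number $M\ge1$ that solves $m^{2/q}M^{-2(1-2/q)}=\zeta^2$. Its inputs are $f_l$, a level $z\ge1$, and a matrix $A$ and a vector $\beta^{(0)}$ satisfying
$$\Sigma\preceq A\preceq5\Sigma,\qquad\|\beta^{(0)}-\beta^*\|_A\le1.\tag{3}$$
The setting of ZZW corresponds to $A=\Sigma$. Write $w=A^{-1/2}x$ and $\bar w=w\mathbb 1\{\|w\|\le M\sqrt p\}$. Given $\beta$ and a batch of $k$ records, either of two rules returns a direction $u$ with $\|u\|\le1$.

- **Rule G.** Draw $Z\sim N(0,I_p)$, form $\hat g=k^{-1}\{\sum_i\psi_i(\beta)\bar w_i+2M\sqrt p\,Z/\mu\}$, and return $\hat g/\|\hat g\|$.
- **Rule N.** Let $\mathcal N$ be the set of points of the lattice $\zeta p^{-1/2}\mathbb Z^p$ in the unit ball. Return a draw from $\mathsf{Sel}(s,\nu)$, where $\nu$ is counting measure on $\mathcal N$ and $s(u)=-(2M)^{-1}\sum_i\psi_i(\beta)[w_i^\top u]_M$.

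Their error functions are
$$\mathcal E_N(k,t)=\sqrt{\frac{v(p+t)}k}+\frac{p+\sqrt t}{\mu k}+\frac tk,\qquad \mathcal E_G(k,t)=\mathcal E_N(k,t)+\frac{\sqrt p}k\Big(t+\frac{\sqrt t}\mu\Big).$$

**Algorithm 2 (One-pass descent).** Choose a rule, with error function $\mathcal E$, and a sufficiently large constant $L$.

1. Let $J$ be the largest nonnegative integer with $\omega^J\ge L\mathcal E(n,z)/f_l$, or $J=0$ if there is none.
2. For $0\le j<J$, set $\lambda_j=C_\omega\omega^{(j-J)/2}$ and reserve disjoint batches of sizes $k_j=\lfloor2n/\lambda_j\rfloor$. This is possible because $\sum_j2/\lambda_j\le1$.
3. For $j=0,\dots,J-1$, apply the rule at $\beta^{(j)}$ to batch $j$, obtaining $u_j$, and set $\beta^{(j+1)}=\beta^{(j)}-\gamma\omega^jA^{-1/2}u_j$.
4. Output $\beta^{(J)}$.

In standardized coordinates, Algorithm 2 takes $O(np)$ arithmetic operations with Rule G. A volume comparison gives $|\mathcal N|\le(9/\zeta)^p$, so it takes at most $ne^{Cp}$ operations with Rule N.

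### 4.3. Privacy-protection Guarantee

**Proposition 1.**

(a) Under $\mathsf{Sel}(s,\nu)$, we have $P(y>t)\le e^{-t-t^2}$ for all $t\ge0$. In particular, $s\le(\Lambda+\log2+\sqrt z)/\eta$ with probability at least $1-e^{-z}$.

(b) If replacing one record changes $s$ by at most $1$ in the supremum norm, then a draw from $\mathsf{Sel}(s,\nu)$ is $\mu$-GDP.

*Proof.* (a) Let $\Pi$ be the law with density proportional to $e^{-2\eta s}$. Since $\mathbb E_\Pi e^{\eta s-\Lambda}=1$, Markov's inequality gives $\Pi(y>t)\le e^{-t}/2$. Hence $\mathbb E_\Pi e^{-y^2}\ge\Pi(y=0)\ge1/2$, and $P(y>t)\le2e^{-t^2}\Pi(y>t)\le e^{-t-t^2}$.

(b) Interpolate between neighboring scores by $s_a=(1-a)s+as'$ for $a\in[0,1]$. A dot denotes the derivative in $a$. We have $|\dot s|\le1$ and $|\dot\Lambda|\le3\eta$. The unnormalized log density $\ell=-2\eta s_a-y^2$ is continuously differentiable in $a$, with
$$|\dot\ell|\le2\eta+8\eta y .$$
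Fix $\phi$ and let $\alpha$ be its mean under $\mathsf{Sel}(s_a,\nu)$. These laws are mutually absolutely continuous, so we may assume $0<\alpha<1$ for all $a$. Then $\dot\alpha=\mathrm{Cov}(\phi,\dot\ell)$.

Suppose $\alpha\le1/2$. Part (a) applies to $s_a$ and gives $\mathbb Ey\le1$ and
$$\mathbb E\phi y\le\int_0^\infty\min\{\alpha,e^{-t-t^2}\}\,dt\le\alpha\big(1+\sqrt{\log(1/\alpha)}\big).$$
Therefore
$$|\dot\alpha|\le\mathbb E\phi|\dot\ell|+\alpha\mathbb E|\dot\ell|\le\eta\alpha\big(20+8\sqrt{\log(1/\alpha)}\big).$$
Write $\alpha=\Phi(-t)$ with $t\ge0$. The normal hazard rate $H(t)=\Phi'(t)/\Phi(-t)$ is increasing and satisfies $H(t)\ge\max\{t,\sqrt{2/\pi}\}$. Thus
$$\log(1/\alpha)=\log2+\int_0^tH\le\log2+H(t)^2 .$$
It follows that $|\dot\alpha|\le50\eta\alpha H(t)=\mu\Phi'(t)$, that is, $|\frac d{da}\Phi^{-1}(\alpha)|\le\mu$. For $\alpha>1/2$, apply the same argument to $1-\phi$. Integrating over $a$ gives (2). ∎

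**Theorem 1 (Privacy).** Algorithms 1 and 2 are $\mu$-GDP, whether or not the model and (3) hold.

*Proof.* Each summand in $S$ lies in $[-\tau,1-\tau]$, so $S$ has sensitivity at most $1$. So does the score in Rule N. Proposition 1(b) covers both. Rule G is a Gaussian mechanism for a sum of sensitivity $2M\sqrt p$.

In Algorithm 2 a given record enters at most one stage. Earlier stages do not depend on it, and later stages are post-processing. ∎

## 5. Theoretical Performance

Conditions 1 and 2 are assumed for all upper bounds.

### 5.1. Performance Bounds on Estimation Error

**Theorem 2 (All confidence levels).** Suppose $\beta^*\in K$, and let $R=\sup_{\beta\in K}\|\beta-\beta^*\|_\Sigma$. Assume that either $R\le2$, or
$$n\ge C_0\,p\log R\,\Big(\frac v{f_l^2}+\frac1{\mu f_l}\Big)\tag{4}$$
for a sufficiently large $C_0$. Then, for every $z\ge0$, the output of Algorithm 1 satisfies
$$P\big(\min\{\|\hat\beta-\beta^*\|_\Sigma,1\}>Cr(z)\big)\le e^{-z}.$$
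Moreover, $\mathbb E\|\hat\beta-\beta^*\|_\Sigma^2\le Cr(0)^2$.

With the inputs assumed by ZZW, take $K=\{\beta:\|\beta-\beta^{(0)}\|_\Sigma\le1\}$. Then $R\le2$, no condition on $n$ is needed, and the minimum with $1$ can be dropped.

**Theorem 3 (One pass).** Under (3), for $z\ge1$ and either rule, Algorithm 2 satisfies
$$\|\beta^{(J)}-\beta^*\|_\Sigma\le\min\{1,\,C\mathcal E(n,z)/f_l\}$$
with probability at least $1-e^{-z}$. The right side is at most $Cr(z)$ for Rule N. It is also at most $Cr(z)$ for Rule G when $z\le\min\{p,\sqrt{nv}\}$. When run with $z=1$, either rule gives $\mathbb E\|\beta^{(J)}-\beta^*\|_\Sigma^2\le Cr(0)^2$.

### 5.2. Regret Analysis

Lemma 1(a) gives $\mathrm{Reg}(\beta)\le\frac12\kappa f_l\|\beta-\beta^*\|_\Sigma^2$, so the next two statements follow at once.

**Corollary 1.** In the setting of Theorem 2, suppose $R\le2$ or $r(z)\le c$. With probability at least $1-e^{-z}$,
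$$\mathrm{Reg}(\hat\beta)\le\frac C{f_l}\Big\{\tau(1-\tau)\frac{p+z}n+\frac{p^2+z}{(\mu n)^2}\Big\}.\tag{5}$$
The expected regret satisfies (5) with $z=0$.

**Corollary 2.** Assume (3). Algorithm 2 with Rule G and $z=1$ attains the same expected regret bound in $O(np)$ operations. Next let $z=a\log n\ge1$ for a fixed $a$, and suppose $nv\ge z^2$. Using Rule N if $p\le z$, and Rule G otherwise, attains (5) with probability $1-n^{-a}$ in polynomial time.

For the lower bound, fix $\tau\in(0,1)$ and $0<f_l\le v/8$, and set $f_u=2f_l$. Lemma 1(c) shows that $f_l\le4v$ in every model, so this range is complete up to a constant factor. Let $P_\beta$ be the model with $\beta^*=\beta$ in which the nonconstant features are independent random signs and $\varepsilon$ is independent of $x$, with density
$$f_0(s)=f_u\exp\{-f_u\rho_\tau(s)/v\}.$$

**Theorem 4 (Lower bound).** The models $P_\beta$ have $\Sigma=I$ and satisfy Conditions 1 and 2 with $(q,m,\kappa)=(4,3,2)$. They also satisfy the distributional conditions of ZZW. There is an absolute $c>0$ such that, for all $n,p\ge1$, all $z\ge5$ and every $\mu$-GDP estimator $\tilde\beta$, some $\beta$ with $\|\beta\|\le1$ has
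$$P_\beta\big(\|\tilde\beta-\beta\|\ge c\min\{1,r(z)\}\big)>e^{-z}.$$
On this event, $\mathrm{Reg}(\tilde\beta)\ge\frac12c^2f_l\min\{1,r(z)^2\}$.

Thus, when $\beta^*$ lies in a known unit $\Sigma$-ball, the minimax regret at confidence $1-e^{-z}$ has order $f_l\min\{1,r(z)^2\}$. Taking $z=5$ shows that the expected regret bounds are optimal too.

*Remark 1.* A sharper analysis of the algorithm of ZZW, with a constant step size, would not give (5). Its last step adds independent Gaussian noise whose variance per standardized coordinate has order $(p+\log n)\log n/(\mu n)^2$. By Anderson's inequality, for $z\ge1$ its squared error exceeds a multiple of $(p+z)$ times this variance with probability at least $e^{-z}$.

### 5.3. Proof Strategy and Key Intermediate Results

Let $S^*=S(\beta^*)$, and let $N(\beta)=\sum_i|\psi_i(\beta)-\psi_i(\beta^*)|$ count the records whose stockout status differs under $\beta$ and $\beta^*$. The next result shows that $S$ grows linearly away from $\beta^*$. This lets us compare the two integrals in $\Lambda$ without losing a logarithm.

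**Proposition 2 (Growth of the score).** For all $\beta$,
$$N(\beta)/2-S^*\le S(\beta)\le N(\beta)+S^*.\tag{6}$$
Let $z\ge1$ and $r=Lr(z)\le1$, with $L$ sufficiently large. With probability at least $1-3e^{-z}$, we have $S^*\le nf_lr$ and
$$N(\beta^*+\delta)\ge\frac{nf_l}{16M}\min\{\|\delta\|_\Sigma,1\}\quad\text{whenever }\|\delta\|_\Sigma\ge r.\tag{7}$$

For Algorithm 2, the bias caused by truncating the features is proportional to the current error, because $\mathbb E\{\psi(\beta^*)\mid x\}=0$. A constant truncation level $M$ therefore suffices, even with heavy tails.

**Proposition 3 (Quality of a direction).** Fix $\beta$ such that $\theta=A^{1/2}(\beta-\beta^*)$ has $\|\theta\|\le1$, where $\Sigma\preceq A\preceq5\Sigma$. Let $g=\mathbb E\psi(\beta)w$. Then
$$\|g\|\le f_u\|\theta\|,\qquad g^\top\theta\ge f_l\|\theta\|^2/10.\tag{8}$$
For $t\ge1$, either rule applied to $k$ fresh records satisfies, with probability at least $1-2e^{-t}$,
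$$g^\top u\ge\|g\|-3\zeta f_u\|\theta\|-C\mathcal E(k,t).\tag{9}$$

The last result provides the inputs in (3). Its covariance step adapts the recursive preconditioning of Kamath et al. (2019).

**Proposition 4 (Initialization).** Suppose we know $\chi,R\ge2$ and a matrix $A_0$ with $\Sigma\preceq A_0\preceq\chi\Sigma$ and $\|\beta^*\|_\Sigma\le R$. Put
$$\gamma_0=f_l/160,\qquad T=\lceil\log_2\chi\rceil+\lceil2\gamma_0^{-2}\log(3R)\rceil,\qquad t=z+\log(3pT).$$
A polynomial-time $\mu$-GDP procedure that uses $CTf_l^{-2}p(t+\sqrt{p+t}/\mu)$ records returns $(A,\beta^{(0)})$ satisfying (3) with probability at least $1-e^{-z}$.

If this number is at most $n/2$, Algorithm 2 can be run on the remaining records. The combined procedure is $\mu$-GDP and retains the high-probability bounds of Theorem 3, with failure probability $2e^{-z}$.

## 6. Concluding Remarks and Discussions

The two terms of the minimax regret respond differently to the service level. At fixed curvature, the sampling term carries the factor $\tau(1-\tau)$ and the privacy term does not. Once the regret is below its trivial level, privacy changes the expected regret by at most a constant factor exactly when $n\tau(1-\tau)\gtrsim p/\mu^2$. At high service levels, the relevant sample size is thus the expected number of stockouts.

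We have not optimized constants or run experiments. We also do not know whether (5) can be attained in polynomial time for all $z$ at once.

## Appendix A. Technical Lemmas

**Lemma 1.**

(a) For $U=x^\top\delta$,
$$\mathrm{Reg}(\beta^*+\delta)=\mathbb E\int_0^UG_x(s)\,ds\le\min\{\tfrac12f_u\|\delta\|_\Sigma^2,\ \mathbb E\,G_x(U)U\}.$$

(b) If $P(B)\le M^{-2}$, then $\mathbb E(x^\top u)^2\mathbb 1_B\le\zeta^2\|u\|_\Sigma^2$ for all $u$.

(c) We have $f_l\le4v\le1$. If $\sqrt{v(p+z)/n}\le f_l$, then $(p+z)/n\le4\sqrt{v(p+z)/n}\le4f_lr(z)$.

*Proof.* For (a), use $\rho_\tau(\varepsilon-U)-\rho_\tau(\varepsilon)=\int_0^U(\mathbb 1\{\varepsilon\le s\}-\tau)\,ds$, and note that $G_x$ is nondecreasing with $|G_x(s)|\le f_u|s|$. Part (b) follows from Hölder's inequality and the definition of $M$.

For (c), moving the intercept by $+1$ or $-1$ costs at most $1-\tau$ or $\tau$, respectively. Condition 2 then gives $f_l/2\le\min\{\tau,1-\tau\}\le2v$. The hypothesis now implies $\sqrt{(p+z)/n}\le4\sqrt v$, which gives the claim. ∎

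The next lemma collects published inequalities.

**Lemma 2.** Let $Y_1,\dots,Y_k$ be i.i.d., and let $W=\sup_{\phi\in\mathcal F}|\sum_i\{\phi(Y_i)-\mathbb E\phi\}|$.

(a) (Bousquet 2002.) If $|\phi-\mathbb E\phi|\le B$ and $\mathrm{Var}\,\phi\le\sigma^2$ on $\mathcal F$, then $W\le2\mathbb EW+\sigma\sqrt{2kt}+2Bt$ with probability at least $1-e^{-t}$.

(b) (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1.) If $\mathcal F=\{F\mathbb 1_H:H\in\mathcal H\}$, where $F$ is fixed and $\mathcal H$ has VC dimension at most $p$, then $\mathbb EW\le C\sqrt{kp\,\mathbb EF^2}$.

(c) (Symmetrization and contraction; Ledoux and Talagrand 1991, Theorem 4.12.) Suppose $\phi_\delta(Y)=F_Y(X^\top\delta)$, where $X$ is a function of $Y$ and $F_Y$ is $\ell$-Lipschitz with $F_Y(0)=0$. Then $\mathbb EW\le4\ell\,\mathbb E\sup_\delta|\sum_i\epsilon_iX_i^\top\delta|$, where the $\epsilon_i$ are independent random signs.

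**Lemma 3.** Let $0<\gamma'\le1/20$, $\|\theta\|\le a$ and $\|u\|\le1$. If $\|\theta\|\le a/2$ or $u^\top\theta\ge\gamma'\|\theta\|$, then $\|\theta-\gamma'au\|\le a\sqrt{1-\gamma'^2}$.

*Proof.* The first case follows from the triangle inequality. In the second, the squared norm is at most $\|\theta\|^2-2\gamma'^2a\|\theta\|+\gamma'^2a^2$. Over $\|\theta\|\in[0,a]$, this is largest at $\|\theta\|=a$. ∎

## Appendix B. Proofs of Theorems

### B.1. Proof of Theorem 2

Let $z\ge1$ and $r=Lr(z)$, with $L$ large. The probability bound is trivial if $r>1$, so assume $r\le1$. By Lemma 1(c), $z\le nf_lr$.

Let $K_a=\{\beta\in K:\|\beta-\beta^*\|_\Sigma\le a\}$, and let $V>0$ be the volume of $K_r$. Since $K$ is convex and contains $\beta^*$, the volume of $K_{tr}$ is at most $t^pV$ for $t\ge1$.

*The denominator in $\Lambda$.* Let $\bar N$ be the average of $N$ over $K_r$. It is a sum of $n$ independent variables in $[0,1]$, each with mean at most $f_ur$. Hence $\mathbb Ee^{\bar N}\le e^{2nf_ur}$, and $\bar N\le2nf_ur+z$ with probability at least $1-e^{-z}$. We work on this event and on the event of Proposition 2. By (6) and Jensen's inequality,
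$$\int_Ke^{-2\eta S}\ge V\exp(-2\eta S^*-2\eta\bar N).$$

*The numerator in $\Lambda$.* Put $\Gamma=\eta nf_l/(32M)$. For large $L$ we have $\Gamma r\ge2p$. We also have $\Gamma\ge2p\log R$: this follows from $\Gamma\ge2p$ if $R\le2$, and from (4) otherwise. By (6) and (7), outside $K_r$,
$$\eta S(\beta)\ge\Gamma\min\{\|\beta-\beta^*\|_\Sigma,1\}-\eta S^*.$$
Split $K$ into $K_r$, the shells $K_1\cap(K_{(k+1)r}\setminus K_{kr})$ for $k\ge1$, and $K\setminus K_1$. This gives
$$\int_Ke^{-\eta S}\le Ve^{\eta S^*}\Big\{1+\sum_{k\ge1}(k+1)^pe^{-2pk}+(R/r)^pe^{-\Gamma}\Big\}\le3Ve^{\eta S^*}.$$
The last step uses $k+1\le e^k$ and $p\log(1/r)\le p/r\le\Gamma/2$.

*The error bound.* The two estimates give $\Lambda\le\log3+3\eta S^*+2\eta\bar N$. By Proposition 1(a), with conditional probability at least $1-e^{-z}$,
$$S(\hat\beta)\le3S^*+2\bar N+(\log6+\sqrt z)/\eta\le Cnf_lr.$$
Then (6) gives $N(\hat\beta)\le Cnf_lr$, and (7) gives $\min\{\|\hat\beta-\beta^*\|_\Sigma,1\}\le Cr$. The total failure probability is at most $5e^{-z}$. Applying this with $z+2$ in place of $z$, and using $r(z+2)\le Cr(z)$, proves the claim for all $z\ge0$.

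*The expectation.* Since $r(z)\le(1+\sqrt z)r(0)$, integrating the tail gives $\mathbb E\min\{\|\hat\beta-\beta^*\|_\Sigma^2,1\}\le Cr(0)^2$. This suffices if $R\le2$.

Otherwise (4) gives $r(0)^2\le4/(C_0\log R)$. Take $z=c/r(0)^2$ with $c$ small, and then take $C_0$ large. We get $Cr(z)<1$ and $z\ge4\log R$. Errors larger than $1$ therefore contribute at most $R^2e^{-z}\le e^{-z/2}\le2/z\le Cr(0)^2$. ∎

### B.2. Proof of Theorem 3

Let $\theta_j=A^{1/2}(\beta^{(j)}-\beta^*)$, so that $\|\beta^{(j)}-\beta^*\|_\Sigma\le\|\theta_j\|$. By the choice of $J$, we have $\omega^J\le\min\{1,C\mathcal E(n,z)/f_l\}$. We show that
$$P(\|\theta_J\|>\omega^J)\le e^{-z},\qquad\mathbb E\|\theta_J\|^2\le C\omega^{2J}.\tag{10}$$
This is trivial for $J=0$, so assume $J\ge1$.

Since $\mathcal E(n,z)\ge1/n$ and $f_l\le1$, we have $2\le\lambda_j\le C_\omega\omega^{-J}\le C_\omega n/L\le n$. Thus $k_j\ge n/\lambda_j\ge1$. Both error functions satisfy $\mathcal E(k/\lambda,\lambda t)\le\lambda^2\mathcal E(k,t)$ for $\lambda\ge1$. Consequently,
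$$\mathcal E(k_j,\lambda_jz)\le\lambda_j^2\mathcal E(n,z)\le C_\omega^2f_l\omega^j/L .$$

Condition on the earlier stages, and suppose $\omega^j/2<\|\theta_j\|\le\omega^j$. For large $L$, (9) gives $g^\top u_j\ge\|g\|-4\zeta f_u\|\theta_j\|$ with probability at least $1-2e^{-\lambda_jz}$. By (8), $\|g\|\ge f_l\|\theta_j\|/10$, and so
$$\big\|u_j-g/\|g\|\big\|^2\le2-2g^\top u_j/\|g\|\le80\zeta\kappa=\gamma^2.$$
Also by (8), $g^\top\theta_j/\|g\|\ge2\gamma\|\theta_j\|$. Hence $u_j^\top\theta_j\ge\gamma\|\theta_j\|$.

Lemma 3 now shows that $\|\theta_j\|\le\omega^j$ implies $\|\theta_{j+1}\|\le\omega^{j+1}$, except with probability $2e^{-\lambda_jz}$. These probabilities sum to at most $e^{-z}\sum_j2e^{-\lambda_j/2}\le e^{-z}\sum_j2/\lambda_j\le e^{-z}$.

If the implication first fails at stage $j$, then $\|\theta_J\|\le\omega^j+\gamma\sum_{l\ge j}\omega^l\le C\omega^j$. Therefore
$$\mathbb E\|\theta_J\|^2\le\omega^{2J}+C\sum_j\omega^{2j}e^{-\lambda_j}\le C\omega^{2J}\Big(1+\sum_j\lambda_j^4e^{-\lambda_j}\Big)\le C\omega^{2J},$$
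because $\lambda^4e^{-\lambda}\le C/\lambda$. This proves (10).

Finally, if $r(z)\le1$, then Lemma 1(c) gives $\mathcal E_N(n,z)\le5f_lr(z)$. If $z\le\min\{p,\sqrt{nv}\}$, the extra term in $\mathcal E_G$ is at most $f_lr(0)$. For the expectation, $\mathcal E_G(n,1)\le Cf_lr(0)$ always holds. ∎

### B.3. Proof of Theorem 4

*The conditions.* The function $f_0$ is Lipschitz, is bounded by $f_u$, and has mass $\tau$ on the negative half-line and $1-\tau$ on the positive one. The features are sub-Gaussian. For a unit vector $u$ we have $\mathbb E(x^\top u)^4\le3$, and hence $\mathbb E|x^\top u|^3\le\sqrt3$. Since $f_u\le v/4$, for $0\le t\le1$,
$$\mathbb Ef_0(tx^\top u)(x^\top u)^2\ge f_u(1-\sqrt3f_u/v)\ge f_l .$$
This verifies the conditions. The claim about regret follows from Condition 2 and convexity. We now prove the error bound at three radii.

*The dimension terms.* Let
$$H=f_u\min\{\sqrt{np/v},\,3\mu n\},\qquad s_1=\min\{1,p/H\}.$$
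Project $\tilde\beta$ onto the ball of radius $s_1$. This preserves privacy and does not increase the error when $\|\beta\|\le s_1$. Write $D(\beta)^2=\mathbb E_\beta\|\tilde\beta-\beta\|^2$.

The score of record $i$ is $\xi_ix_i$, where $\xi_i=(f_u/v)(\tau-\mathbb 1\{\varepsilon_i\le0\})$ is independent of $x_i$ and satisfies
$$\mathbb E\xi_i=0,\qquad\mathbb E|\xi_i|=2f_u,\qquad\mathbb E\xi_i^2=f_u^2/v.$$
The estimator is bounded and the log likelihood is Lipschitz in $\beta$. We may therefore differentiate under the integral to get
$$\operatorname{div}\mathbb E_\beta\tilde\beta=\sum_i\mathbb E_\beta\,\xi_ix_i^\top(\tilde\beta-\beta).$$
By Cauchy–Schwarz, this is at most $f_u\sqrt{np/v}\,D(\beta)$.

For a second bound, let $\tilde\beta'$ be the output when record $i$ is replaced by an independent copy. Then $\xi_i$, $x_i$ and the modified dataset are independent, so $\mathbb E\xi_ix_i^\top(\tilde\beta'-\beta)=0$. Condition on both datasets and apply the $\chi^2$ bound of Section 4.1 with Cauchy–Schwarz. Averaging gives
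$$\mathbb E\xi_ix_i^\top(\tilde\beta-\beta)\le\sqrt{e^{\mu^2}-1}\;\mathbb E|\xi_i|\,\big\{\mathbb E(x_i^\top(\tilde\beta'-\beta))^2\big\}^{1/2}\le3\mu f_uD(\beta).$$
Together, the two bounds show that $\operatorname{div}\mathbb E_\beta\tilde\beta\le HD(\beta)\le pD(\beta)/s_1$.

Give the coordinates of $\beta$ independent priors with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$, where $a=s_1/\sqrt p$. The Fisher information of this prior has trace $\pi^2p^2/s_1^2$. Let $\bar D^2$ be the prior mean of $D(\beta)^2$. By integration by parts and Cauchy–Schwarz, the prior mean of the divergence is at least $p-\pi p\bar D/s_1$. Hence $\bar D\ge s_1/(1+\pi)$.

The error never exceeds $2s_1$. Under the prior, it is therefore at least $s_1/10$ with probability at least
$$\tfrac14\{(1+\pi)^{-2}-10^{-2}\}>0.01>e^{-z}.$$

*The sampling part of the confidence term.* Compare $\beta=0$ with $\beta=se_1$, where $e_1$ is the intercept direction and $s\le1$. Call the two laws $P_0$ and $P_1$, and let $B=\{\tilde\beta_1\le s/2\}$. The error is at least $s/2$ on $B^c$ under $P_0$, and on $B$ under $P_1$.

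By Lemma 1(a), the Kullback–Leibler divergence per record is at most $f_u^2s^2/(2v)$. For $s=s_2=\min\{1,\sqrt{vz/n}/f_u\}$, the Bretagnolle–Huber inequality gives
$$\max\{P_0(B^c),P_1(B)\}\ge\tfrac14e^{-z/2}>e^{-z}.$$

*The privacy part of the confidence term.* Now take $s=s_3=\min\{1,\sqrt z/(8\mu nf_u)\}$. The total variation distance per record is at most $\frac s2\int|f_0'|=f_us$. We can thus couple the datasets so that, with probability at least $3/4$, they differ in at most $4nf_us$ records.

If $P_0(B^c)>1/4$, we are done. Otherwise, with probability at least $1/2$, the first dataset gives $B$ conditional probability at least $1/2$. Both events occur together with probability at least $1/4$. The iterated form of (2) then yields
$$P_1(B)\ge\tfrac14\Phi(-\sqrt z/2)\ge\tfrac1{16}e^{-z/4}>e^{-z},$$
where we used $\Phi(-t)\ge e^{-t^2}/4$.

Since $\max\{s_1,s_2,s_3\}\ge c\min\{1,r(z)\}$, the theorem follows. ∎

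## Appendix C. Proofs of Propositions

### C.1. Proof of Proposition 2

Let $\delta=\beta-\beta^*$. Each nonzero difference $\psi_i(\beta)-\psi_i(\beta^*)$ has the sign of $x_i^\top\delta$. Taking $u=\delta$ and $u=-\delta$ in the definition of $S$ gives $N(\beta)\le2S(\beta)+2S^*$. The other half of (6) is the triangle inequality.

The functions $\psi(\beta^*)\mathbb 1\{x^\top u>0\}$ have mean zero, and $\mathbb E\psi(\beta^*)^2=v$. Lemma 2(a,b) and Lemma 1(c) give, with probability at least $1-e^{-z}$,
$$S^*\le C\sqrt{nv(p+z)}+2z\le Cnf_lr(z)\le nf_lr .$$

For (7) we use a Lipschitz minorant, as in the small-ball method of Mendelson (2015). Fix $a\in[r,1]$. For $\|\delta\|_\Sigma=a$ and $U=x^\top\delta$, put
$$\phi_\delta=\frac1{Ma}\int_0^{[U]_{Ma}}\big(\mathbb 1\{\varepsilon\le s\}-\mathbb 1\{\varepsilon\le0\}\big)\,ds .$$
Then $0\le\phi_\delta\le|\psi(\beta^*+\delta)-\psi(\beta^*)|\le1$, so $\mathbb E\phi_\delta^2\le f_ua$. By Condition 2 and Lemma 1(a,b),
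$$\mathbb E\phi_\delta\ge\frac1{Ma}\Big\{\frac{f_la^2}2-\frac{f_u}2\mathbb EU^2\mathbb 1\{|U|>Ma\}\Big\}\ge\frac{a(f_l-\zeta^2f_u)}{2M}\ge\frac{f_la}{4M}.$$

The function $\phi_\delta$ vanishes when $|\varepsilon|>Ma$. Lemma 2(c) therefore applies with $X=x\mathbb 1\{|\varepsilon|\le Ma\}$ and $\ell=1/(Ma)$. Since $\mathbb E\|\Sigma^{-1/2}X\|^2\le2Mf_uap$, it gives $\mathbb EW\le C\sqrt{nf_lap}$. By Lemma 2(a), with probability at least $1-e^{-t}$,
$$\inf_{\|\delta\|_\Sigma=a}N(\beta^*+\delta)\ge\frac{nf_la}{4M}-C\sqrt{nf_la(p+t)}-2t .$$
Lemma 1(c) gives $nf_la\ge L(p+z)/4$. Take $t=cnf_la$ with $c$ small, and then take $L$ large. The right side is then at least $nf_la/(8M)$, and $t\ge za/r$.

Apply this at every radius $a=2^kr\le1$ with $k\ge0$. The failure probabilities sum to at most $\sum_ke^{-2^kz}\le2e^{-z}$. Since $N$ is nondecreasing along rays from $\beta^*$, (7) follows. ∎

### C.2. Proof of Proposition 3

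We have $\mathbb E\{\psi(\beta)\mid x\}=G_x(w^\top\theta)$ and $\mathbb Eww^\top\preceq I$. Cauchy–Schwarz gives $\|g\|\le f_u\|\theta\|$. Lemma 1(a), Condition 2 and $A\preceq5\Sigma$ give $g^\top\theta\ge\mathrm{Reg}(\beta)\ge f_l\|\theta\|^2/10$. This proves (8).

For $\|u\|\le1$, each of the events $\{\|w\|>M\sqrt p\}$ and $\{|w^\top u|>M\}$ has probability at most $M^{-2}$. Cauchy–Schwarz and Lemma 1(b) bound the truncation biases:
$$\|\mathbb E\psi(\beta)\bar w-g\|\le\zeta f_u\|\theta\|,\qquad|\mathbb E\psi(\beta)[w^\top u]_M-g^\top u|\le\zeta f_u\|\theta\|.\tag{11}$$
Moreover, $\mathbb E\{\psi(\beta)^2\mid x\}\le v+f_u|w^\top\theta|$. By Lemma 1(c), this gives $\mathbb E\psi(\beta)^2\le Cv$.

*Rule N.* Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, the batch averages of $\psi(\beta)[w^\top u]_M$ for all $u\in\mathcal N$ are within $C\{\sqrt{v(p+t)/k}+(p+t)/k\}$ of their means.

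For counting measure, $\Lambda\le\eta\min s+\log|\mathcal N|$. By Proposition 1(a), with probability at least $1-e^{-t}$ the selected point maximizes the batch average up to $C(p+\sqrt t)/(\mu k)$.

Rounding coordinates toward zero shows that every unit vector is within $\zeta$ of $\mathcal N$. Hence $\max_{u\in\mathcal N}g^\top u\ge\|g\|-\zeta f_u\|\theta\|$. Combining these three facts with two uses of (11) gives (9).

*Rule G.* We have $\mathbb E\|\psi(\beta)\bar w\|^2\le Cvp$. For $\|u\|\le1$,
$$\mathbb E(\psi(\beta)\bar w^\top u)^2\le v+Mf_u\sqrt p\,\|\theta\|.$$
Apply Lemma 2(a), together with the bound $P(\|Z\|>\sqrt p+\sqrt{2t})\le e^{-t}$. With probability at least $1-2e^{-t}$,
$$\|\hat g-\mathbb E\psi(\beta)\bar w\|\le C\mathcal E_G(k,t)+C\Big(f_u\|\theta\|\frac{\sqrt p\,t}k\Big)^{1/2}\le\frac\zeta2f_u\|\theta\|+C\mathcal E_G(k,t).$$
Finally, $g^\top u\ge\|g\|-2\|\hat g-g\|$. With (11), this gives (9). ∎

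### C.3. Proof of Proposition 4

Use $T$ disjoint batches of size $k=\lceil Cf_l^{-2}p(t+\sqrt{p+t}/\mu)\rceil$, with $C$ large. Each step below is a Gaussian mechanism on its own batch, so privacy follows as in Theorem 1.

*The matrix.* Given $A\succeq\Sigma$, define $w$ and $\bar w$ as before, and let $\Omega=\mathbb Eww^\top\preceq I$. Lemma 1(b) gives $\Omega/2\preceq\mathbb E\bar w\bar w^\top\preceq\Omega$. For a $p\times p$ matrix $Z$ of independent standard normal variables, release
$$\hat\Omega=k^{-1}\Big\{\sum_i\bar w_i\bar w_i^\top+M^2p(Z+Z^\top)/\mu\Big\}.$$
This symmetrizes a Gaussian mechanism with Frobenius sensitivity $2M^2p$.

By the matrix Bernstein inequality (Tropp 2012), the sampling error in operator norm is at most $C(\sqrt{pt/k}+pt/k)$, except with probability $2pe^{-t}$. Also $\|Z\|\le2\sqrt p+\sqrt{2t}$, except with probability $e^{-t}$. Outside these events, $\|\hat\Omega-\mathbb E\bar w\bar w^\top\|\le1/8$. The matrix $A'=A^{1/2}(2\hat\Omega+I/4)A^{1/2}$ then satisfies
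$$\Sigma\preceq A'\preceq2\Sigma+A/2 .$$
Replace $A$ by $A'$ if $A'$ is positive definite. Starting from $A_0$, after $\lceil\log_2\chi\rceil$ steps we have $\Sigma\preceq A\preceq5\Sigma$.

*The starting point.* Start at $\beta=0$, where $\|\theta\|\le3R$. Put $a_j=3R(1-\gamma_0^2)^{j/2}$. While $a_j>1$, apply Rule G and replace $\beta$ by $\beta-\gamma_0a_jA^{-1/2}u$. This takes at most $\lceil2\gamma_0^{-2}\log(3R)\rceil$ steps.

Let $\bar g(\theta)=\mathbb EG_x(w^\top\theta)\bar w$, so that $\|\bar g(\theta)\|\le1$. Since $G_x$ is nondecreasing, $\bar g(\theta)^\top\theta/\|\theta\|$ is nondecreasing along rays from the origin. By (8) and (11), it is at least $f_l/40$ when $\|\theta\|=1/2$, and hence whenever $\|\theta\|\ge1/2$.

Lemma 2(a) with $|\psi|\le1$, and the Gaussian norm bound, give
$$\|\hat g-\bar g(\theta)\|\le C\Big\{\sqrt{\frac{p+t}k}+\frac{\sqrt p\,t}k+\frac{\sqrt{p(p+t)}}{\mu k}\Big\}\le\frac{f_l}{80},$$
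except with probability $2e^{-t}$. Then $\|\hat g\|\le2$, and $u^\top\theta\ge\gamma_0\|\theta\|$ if $\|\theta\|\ge1/2$. Lemma 3 maintains $\|\theta\|\le a_j$ at each step, so the final iterate satisfies (3). The total failure probability is at most $3pTe^{-t}=e^{-z}$. ∎
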